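\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\allowdisplaybreaks
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bsig}{\bar{\sigma}}
\newcommand{\bD}{\bar{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\Full}{\mathrm{Full}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The Price of Linear Speedup: The Time--Message Trade-Off of\\
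Decentralized Stochastic Optimization on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $m$ agents spends two resources on a stochastic optimization problem: parallel time and messages.
For smooth strongly convex objectives with condition number $\kappa$, we determine all achievable pairs of $T$ rounds and $M$ messages, on every connected graph and up to logarithmic factors.
Let $Q=\bsig^2/(\mu\eps)$ be the statistical sample size. The achievable region is
\[
T\gtrsim D+\bD\sqrt{\kappa}+Q/m,\qquad M\gtrsim m+\Lambda\sqrt{m\kappa},\qquad TM\gtrsim\sqrt{\kappa}\,Q,
\]
where $D$ is the diameter, $\bD$ is the root-mean-square distance, and $\Lambda$ measures the volume growth of the graph.
The third inequality is the only one that couples the two resources, and it does not involve the topology.
It says that each unit of speedup costs $\sqrt\kappa$ messages.
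It holds for all randomized protocols, with adaptive schedules and messages of any size, and it is tight up to a constant when the other two inequalities have polynomial slack.
A single method, built on a hierarchy of gradient snap-shots, attains the whole region.
If the sample losses are smooth and convex and a sample can be evaluated twice, the third inequality disappears.
\end{abstract}

\section{Introduction}

We study $m$ agents, placed at the nodes of a connected graph $G$, who jointly minimize
\begin{equation}\label{eq:prob}
f(x):=\frac1m\sum_{i=1}^m f_i(x).
\end{equation}
Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and agent $i$ sees it only through stochastic gradients with variance $\bsig^2$.
In one round, an agent draws one stochastic gradient and may write to its neighbors.
Put $\kappa=L/\mu$ and $Q=\bsig^2/(\mu\eps)$.
Accuracy $\eps$ requires order $Q$ samples, so a method that finishes in $T$ rounds has \emph{speedup} $Q/T$.
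The aim is a speedup of order $m$ with little communication, whatever the network looks like.

Most of the literature counts rounds and describes the network by the spectral gap of a mixing matrix $W$.
For stochastic gradient tracking \cite{pu}, the dependence on $W$ was improved in \cite{koloskova} and sharpened, with lower bounds, in \cite{alghunaim}.
Ye and Chang \cite{ye} combined the snap-shot tracking of \cite{song} with stochastic gradients and obtained a round complexity with leading terms
\begin{equation*}
\cO\left(\frac{Q}{m}+\frac{\sqrt L\,\bsig}{\mu\sqrt{(1-\lambda_2(W))\,\eps}}\right).
\end{equation*}
Momentum shortens the transient phase further \cite{huang}. With several gossip steps per update, Sun and Yuan \cite{sun} reach
\begin{equation}\label{eq:sota}
\tilde\cO\left(\frac Qm+\sqrt{\frac{\kappa}{1-\lambda_2(W)}}\right),
\end{equation}
whose second term is optimal on the worst graph with a given gap \cite{scaman}. See \cite{kluger} for convex objectives.
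Tyurin and Richt\'arik \cite{tyurin} give time complexities in terms of graph distances when only the average $f$ is assumed smooth.

The gossip methods above use every edge in every round, so they send at least order $Q$ messages.
Message counts have mainly been studied for exact gradients.
Accelerated randomized gossip has bounds of order $m\sqrt\kappa$ times a network factor \cite{nabli}, while on a star $\tilde\cO(m+\sqrt{m\kappa})$ messages suffice by variance reduction \cite{katyusha}.
For noisy gradients, Woodworth et al.\ \cite{wbss} characterized the model in which all machines synchronize at fixed intervals.
That model excludes partial participation and event-triggered communication.
This leaves the following question:
\textit{on a given network, which combinations of rounds and messages are achievable, and how many messages does linear speedup cost?}

We answer it for every graph. Up to logarithmic factors, $T$ rounds and $M$ messages suffice if and only if
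\begin{equation}\label{eq:region}
T\gtrsim D+\bD\sqrt{\kappa}+\frac Qm,\qquad M\gtrsim m+\Lambda\sqrt{m\kappa},\qquad TM\gtrsim\sqrt{\kappa}\,Q.
\end{equation}
The quantities $D,\bD,\Lambda$ are defined in Eq.~\eqref{eq:inv} from distances alone.
Hence the number of messages needed for a feasible speedup $S=Q/T$ is
\[
\tilde\Theta\Big(m+\sqrt\kappa\,\big(\Lambda\sqrt m+S\big)\Big).
\]
Speedup is free up to $\Lambda\sqrt m$, and each further unit costs $\sqrt\kappa$ messages.
Linear speedup costs $\tilde\Theta(m\sqrt\kappa)$ messages on every network, from the ring to the complete graph.
Some examples follow, with logarithms omitted.
\begin{center}
\begin{tabular}{lll}
\toprule
Network & Fewest rounds & Fewest messages at speedup $S$\\
\midrule
complete graph, expander & $\sqrt\kappa+Q/m$ & $m+\sqrt\kappa(\sqrt m+S)$\\
square grid & $\sqrt{m\kappa}+Q/m$ & $m+\sqrt\kappa(\sqrt m+S)$\\
ring & $m\sqrt\kappa+Q/m$ & $m\sqrt\kappa$\\
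\bottomrule
\end{tabular}
\end{center}

The upper bound (Corollary~\ref{cor:upper}) starts from the idea in \cite{ye} of keeping a stale, noisy gradient and refreshing it at random times.
We keep a hierarchy of such snap-shots, and each refresh involves only a random part of the network.
The lower bound (Theorem~\ref{thm:lower}) counts the agents that are informed well enough for their samples to be useful.

\section{Notation and Assumptions}

The graph $G$ is fixed, undirected and connected, with node set $[m]$, $m\ge2$, and hop distance $\dist$.
Let $0=r_0(v)\le r_1(v)\le\dots\le r_{m-1}(v)$ be the sorted distances from $v$ to all agents, and let $\bar r_k=\frac1m\sum_v r_k(v)$. Define
\begin{equation}\label{eq:inv}
D=\max_{u,v}\dist(u,v),\qquad
\bD^2=\frac1{m^2}\sum_{u,v}\dist(u,v)^2,\qquad
\Lambda=\max_{1\le k\le m/2}\frac{\bar r_k}{\sqrt k}.
\end{equation}
We have $\bD^2\ge1/2$ and $1\le\Lambda\le\sqrt m$.
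If balls grow at least quadratically with their radius, then $\Lambda=\cO(1)$.
Norms are Euclidean, $x^*$ is the minimizer of $f$, and $f^*=f(x^*)$.
The symbols $c_0$, $C$ and $\cO(\cdot)$ refer to positive universal constants, which may change from line to line.

\begin{assumption}\label{ass:f}
Every $f_i:\RR^d\to\RR$ is $\mu$-strongly convex and $L$-smooth, and $f(0)-f^*\le\Delta$.
\end{assumption}

\begin{assumption}\label{ass:noise}
An oracle call by agent $i$ at $x$ returns $g_i(x,\xi)$ for a fresh independent sample $\xi$.
It satisfies $\EE g_i(x,\xi)=\nabla f_i(x)$ and
$\frac1m\sum_i\EE\norm{g_i(x_i,\xi)-\nabla f_i(x_i)}^2\le\bsig^2$ for all $x_1,\dots,x_m$.
\end{assumption}

Throughout, $\kappa\ge6$, $\Delta\ge160\eps$, and $\ell=\ln(\Delta/\eps)$.
A tilde hides powers of $\ln(2m)$ and $\ell$.

\begin{definition}[Protocols]
The agents know $G$ and the parameters above, and they share a random seed.
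In each round, every agent makes at most one oracle call and then may send a message to any of its neighbors.
Its actions are arbitrary measurable functions of the seed and of what it has observed.
A \emph{$(T,M)$-protocol} sends at most $M$ messages in every execution, and after at most $T$ rounds an agent fixed in advance outputs a point $\hat x$.
The pair $(T,M)$ is \emph{achievable} if, in every dimension $d$, some $(T,M)$-protocol has $\EE f(\hat x)-f^*\le\eps$ on all instances satisfying Assumptions~\ref{ass:f} and~\ref{ass:noise}.
\end{definition}

A message crosses one edge. The lower bounds allow messages of any size, while those of our algorithm hold at most two vectors.
Delivering $\hat x$ to all agents takes $D$ more rounds and $m-1$ more messages, so that requirement would not change our results.

\section{Nested Snap-Shot Stochastic Gradient Tracking}\label{sec:upper}

This section shows that the region \eqref{eq:region} is achievable.
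We describe the gradient estimators and the algorithm, and then analyze its convergence and cost.

\subsection{Algorithm Description}

Fix an integer $\beta\ge2$ and let $K=2+\lfloor\log_\beta m\rfloor$. The main case is $\beta=2$.
The \emph{root} $o$ is an agent minimizing $r_{\lfloor m/2\rfloor}(o)$, and it stores the iterates.
The \emph{shells} are $\{o\}$ and the nonempty sets $\{v:\beta^{h-1}\le\dist(v,o)<\beta^h\}$, $h\ge1$.
There are at most $K$ shells. Let $m_v$ be the size of the shell of $v$.
Order each shell cyclically, by first visits of a closed walk around a fixed spanning tree.

The estimator $\Diff(y,q;b,S,A)$ approximates $\nabla f(y)-\nabla f(q)$.
Its parameters are a number of draws $b$, a width $S\in(0,m]$ and a sample budget $A\ge0$.
Put $n_v=\min\{\lceil S/b\rceil,m_v\}$.
The \emph{team} of $v$ consists of $v$ and the next $n_v-1$ agents of its shell.
Draw $v_1,\dots,v_b$ independently and uniformly from $[m]$, and set
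\[
w_i=\frac{\#\{k: i\text{ is in the team of }v_k\}}{b\,n_i},\qquad
B_i=1+\left\lfloor\frac{A}{\min\{m,bn_i\}}\right\rfloor .
\]
Every agent with $w_i>0$ averages $B_i$ oracle calls at $y$, and $B_i$ more at $q$, to get $\hat g_i(y)$ and $\hat g_i(q)$.
The root receives $\Diff=\sum_iw_i(\hat g_i(y)-\hat g_i(q))$, summed along a tree.
The scattered draws control the error due to heterogeneity.
The teams, which are cheap to connect, share the work of averaging out noise.

The estimator $\Full(y;A)$ of $\nabla f(y)$ is the mean of $1+\lfloor A/m\rfloor$ calls at $y$ by every agent. Write
\[
\cG(y,q)=\frac1m\sum_{i=1}^m\norm{\nabla f_i(y)-\nabla f_i(q)}^2 .
\]

\begin{lemma}\label{lem:est}
Both estimators are unbiased. Their variances and expected costs obey the following bounds, where $\bsig^2/A$ is read as $0$ if $\bsig=0$.
\begin{center}\upshape
\begin{tabular}{lllll}
\toprule
 & variance & messages & rounds & oracle calls\\
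\midrule
$\Diff$ & $\cG(y,q)/b+4\bsig^2/A$ & $\cO(\Lambda\sqrt{mb}+KS)$ & $\cO(\beta\bD\sqrt b+KA/S)$ & $\cO(b+S+A)$\\
$\Full$ & $\bsig^2/A$ & $\cO(m)$ & $\cO(D+A/m)$ & $\cO(m+A)$\\
\bottomrule
\end{tabular}
\end{center}
\end{lemma}

The algorithm has levels $j=0,\dots,J$, where $J=\lfloor\log_\beta\sqrt{\min\{m,\kappa\}}\rfloor$. Let $H=J+1\le K$ and
\begin{gather*}
p_j=\beta^{-j},\qquad P=\sum_{j=0}^Jp_j\in[1,2],\qquad a_j=\frac{p_j}{P},\qquad
\tau=\frac1{16\sqrt\kappa},\qquad\rho=\frac{\tau}{2H},\\
N=\left\lceil\frac1\rho\ln\frac{16\Delta}{\eps}\right\rceil,\qquad
\gamma_t=\Big(1-\frac\rho4\Big)^{N-t},\qquad
\upsilon=\frac{L\rho\eps}{4},\qquad A=\frac{4\bsig^2}{\upsilon}=\frac{512HQ}{\sqrt\kappa}.
\end{gather*}
Given a width $S\in[1,m]$, iteration $t$ uses
\[
\Diff_{j,t}(y,q)=\Diff\big(y,q;\ \beta^{2j+1},\ \gamma_tS,\ \gamma_t^2A/p_j\big),\qquad
\Full_t(y)=\Full\big(y;\ \gamma_t^2A/p_J\big).
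\]
Level $j$ stores a point $q^j$, an estimate $s^j$ of $\nabla f(q^j)$, and a copy $z^j$ of the momentum iterate.
High levels are accurate, expensive and rarely refreshed.

\begin{algorithm}[ht]
\caption{Nested Snap-Shot Stochastic Gradient Tracking}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} width $S\in[1,m]$ and base $\beta$.
\STATE \textbf{Initialization:} compute $s=\Full_0(0)$ and set $(q_0^j,z_0^j,s_0^j)=(0,0,s)$ for all $j$.
\FOR{$t=0,\dots,N-1$}
\STATE $\hat q=\sum_ja_jq_t^j$,\quad $\hat z=\sum_ja_jz_t^j$,\quad $x_t=\tau\hat z+(1-\tau)\hat q$.
\STATE $g_t=s_t^0+\Diff_{0,t}(x_t,q_t^0)$.
\STATE $z_t=(1-\tau)\hat z+\tau x_t-\frac\tau\mu g_t$,\quad $y_t=\tau z_t+(1-\tau)\hat q$.
\STATE Draw an independent level $\zeta=\zeta_t\in\{0,\dots,J\}$ with $\PP(\zeta\ge j)=p_j$.
\STATE If $\zeta=J$, let $s=\Full_t(y_t)$. Otherwise let $s=s_t^{\zeta+1}+\Diff_{\zeta,t}(y_t,q_t^{\zeta+1})$.
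\STATE Set $(q_{t+1}^j,z_{t+1}^j,s_{t+1}^j)=(y_t,z_t,s)$ for $j\le\zeta$, and keep the other levels.
\ENDFOR
\STATE \textbf{Output:} $\hat x=\frac1H\sum_jq_N^j$.
\end{algorithmic}
\end{algorithm}

Several ingredients are known.
Snap-shots come from SVRG \cite{svrg}, their random refresh from \cite{loopless}, and the pull towards $q^j$ from Katyusha \cite{katyusha}.
Nested snap-shots were used for nonconvex problems in \cite{snvrg}.
The pull towards $z^j$ resembles the anchoring in \cite{alacaoglu}.
Here it has a specific purpose. A stored error is correlated with the later iterates, so it is not conditionally unbiased.
It is, however, uncorrelated with the copy $z^j$ stored at the same moment.

\subsection{Convergence Analysis}

Let $e_t^j=s_t^j-\nabla f(q_t^j)$ and $e_t^{J+1}=0$.
The error introduced at level $j$ is $\delta_t^j=e_t^j-e_t^{j+1}$. Put $\upsilon_t=\upsilon/\gamma_t^2$ and
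\begin{gather*}
\cB_t^j=f(q_t^j)-f(x_t)-\ip{\nabla f(x_t),q_t^j-x_t},\qquad
\cB_t=\sum_ja_j\cB_t^j,\qquad Z_t=\sum_ja_j\|z_t-z_t^j\|^2,\\
\cR_t=\sum_j\frac{\|\delta_t^j\|^2}{p_j},\qquad
\cU_t=\sum_j\frac{\|\delta_t^j\|^2}{p_j^2},\qquad
V(q,z)=f(q)-f^*+\frac\mu2\norm{z-x^*}^2 .
\end{gather*}
The first lemma describes the stored errors.

\begin{lemma}\label{lem:err}
For all $j$ and $t$, we have $\EE\langle\delta_t^j,z_t^j-x^*\rangle=0$. Moreover,
\[
\EE\,\cU_{t+1}\le\EE\Big[\cU_t-\cR_t+\frac{L\mu}{128}Z_t+8L\cB_t\Big]+H\upsilon_t .
\]
\end{lemma}

The next lemma shows that one step produces negative multiples of $Z_t$ and $\cB_t$, which pay for these errors.

\begin{lemma}\label{lem:step}
With $V_t^j=V(q_t^j,z_t^j)$,
\[
\EE V(y_t,z_t)\le\EE\Big[(1-\tau)\sum_ja_jV_t^j-\frac78\cB_t-\frac{3\mu}{16}Z_t+\frac{\cR_t}{64L}\Big]+\frac{\upsilon_t}{64L}.
\]
\end{lemma}

Together they give a Lyapunov function.

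\begin{lemma}\label{lem:lyap}
Let $\omega_j=p_j/(p_j-\rho)$ and $\Psi_t=\sum_j\omega_jV_t^j+\cU_t/(16L)$. Then $1\le\omega_j\le2$ and
\[
\EE\Psi_{t+1}\le(1-\rho)\EE\Psi_t+\frac{H\upsilon_t}{8L}.
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:f} and~\ref{ass:noise}, Algorithm~\ref{alg:main} satisfies $\EE f(\hat x)-f^*\le\eps/2$. In expectation it uses
\begin{align*}
&\cO\big(\beta^2K^2(D+\bD\sqrt\kappa)\ell+K^4Q/S\big)&&\text{rounds},\\
&\cO\big(\beta K^2(m+\Lambda\sqrt{m\kappa})\ell+K^2S\sqrt\kappa\big)&&\text{messages},\\
&\cO\big(\beta K(m+\sqrt{m\kappa})\ell+KS\sqrt\kappa+K^3Q\big)&&\text{oracle calls}.
\end{align*}
\end{theorem}

\begin{proof}
Initially $V_0^j\le2\Delta$, and only $\delta_0^J$ can be nonzero.
Since $\EE\|\delta_0^J\|^2\le p_J\upsilon_0$ and $p_J\ge\kappa^{-1/2}\ge\rho$, we get $\EE\Psi_0\le4H\Delta+\upsilon_0/(16L\rho)$.
From $1-\rho\le(1-\rho/2)(1-\rho/4)^2$ we get $(1-\rho)^{N-t}\upsilon_t\le(1-\rho/2)^{N-t}\upsilon$.
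Thus $(1-\rho)^N\upsilon_0\le\upsilon$ and $\sum_{t<N}(1-\rho)^{N-1-t}\upsilon_t\le4\upsilon/\rho$.
By convexity and Lemma~\ref{lem:lyap},
\[
\EE f(\hat x)-f^*\le\frac{\EE\Psi_N}{H}\le4\Delta e^{-\rho N}+\frac{\upsilon}{L\rho}\le\frac\eps2 .
\]

Iteration $t$ calls $\Diff_{0,t}$ once, and its refresh is at level $j$ with probability at most $p_j$.
Note that $p_j\sqrt{\beta^{2j+1}}=\sqrt\beta$ and $\sum_{j<J}p_j\beta^{2j+1}\le2\sqrt m$.
By Lemma~\ref{lem:est}, the expected cost of the iteration is
\begin{align*}
&\cO\big(\beta^{3/2}K\bD+K^2\gamma_tA/S+p_JD\big)&&\text{rounds},\\
&\cO\big(\beta^{1/2}K\Lambda\sqrt m+K\gamma_tS+p_Jm\big)&&\text{messages},\\
&\cO\big(\beta+\sqrt m+\gamma_tS+K\gamma_tA+p_Jm\big)&&\text{calls}.
\end{align*}
Now sum over $t$. We have $N=\cO(K\sqrt\kappa\,\ell)$, $\sum_t\gamma_t=\cO(K\sqrt\kappa)$ and $\sqrt\kappa\,p_J\le\beta(1+\sqrt{\kappa/m})$.
Lemma~\ref{lem:root} gives $D\le6\sqrt m\,\bD$. These yield the stated bounds.
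The initialization has sample budget at most $A/p_J\le512HQ$, so its cost is also within them.
\end{proof}

\begin{corollary}\label{cor:upper}
For every integer $\beta\ge2$, the pair $(T,M)$ is achievable if
\[
T\ge C\beta^2K^2(D+\bD\sqrt\kappa)\ell+CK^4\frac Qm,\quad
M\ge C\beta K^2(m+\Lambda\sqrt{m\kappa})\ell,\quad
TM\ge CK^6\sqrt\kappa\,Q .
\]
The protocol makes $\cO(\beta K(m+\sqrt{m\kappa})\ell+K^3Q)$ oracle calls in total.
\end{corollary}

\begin{proof}
Take $S=\max\{1,C_1K^4Q/T\}$, with $C_1$ a large constant and $C$ large relative to $C_1$.
Then $S\le m$, and Theorem~\ref{thm:upper} gives at most $T/6$ rounds and $M/6$ messages in expectation.
Since $T\ge K^2\sqrt\kappa$, we also have $KS\sqrt\kappa=\cO(K\sqrt\kappa+K^3Q)$.
The three costs depend only on the levels and the drawn agents, which come from the seed.
By Markov's inequality, with probability at least $1/2$ none exceeds six times its mean.
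Draw the seed conditionally on this event. The budgets then hold in every execution, and the expected error at most doubles.
\end{proof}

\begin{remark}
Every symmetric mixing matrix $W$ on $G$ satisfies $\bD\le D=\cO(\ln(2m)/\sqrt{1-\lambda_2(W)})$, by the Chebyshev argument of \cite{chung}.
So with $\beta=2$ and $S=m$, the round bound is never worse than Eq.~\eqref{eq:sota} up to logarithms, and only $\tilde\cO(m\sqrt\kappa)$ messages are sent.
Unlike gossip methods, Algorithm~\ref{alg:main} routes its messages and therefore needs to know the graph.
\end{remark}

\section{Lower Bounds for All Protocols}\label{sec:lower}

We now show that all three inequalities in Eq.~\eqref{eq:region} are necessary.

\subsection{Instance Description}

A hard instance is a direct sum of chains indexed by a finite set $\cC$.
Chain $c$ has a weight $\Delta_c>0$, and $\Delta':=\sum_c\Delta_c\le\Delta$.
Its $j$-th link is held by a set $O_{c,j}$ of at least $\pi m$ agents, where $\pi\in(0,1]$.
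Splitting a chain over a network goes back to \cite{arjevani15,scaman}.
We hide its directions by a random rotation as in \cite{woodworth16}.
As in \cite{arjevani23,wbss}, the oracle reveals the next direction only with some probability $p$.

The analysis needs only the following process. Agent $i$ has \emph{progress} $n_{i,c}$ on chain $c$, initially zero. Each round has two phases.
\begin{enumerate}
\item Every agent $i$ tosses a coin with success probability $p$, independently of the other agents and of the past.
On success, it increases $n_{i,c}$ by one for each $c$ with $i\in O_{c,n_{i,c}+1}$.
\item Each message raises the receiver's progress on every chain to the sender's progress after phase 1, if that is larger.
\end{enumerate}
Let $n_c$ be the final progress of the output agent on chain $c$.

\begin{lemma}\label{lem:chain}
Suppose either that $p=1$, or that $|\cC|=1$, $\pi=1$ and $p\ge100\mu\Delta'\sqrt\kappa/\bsig^2$.
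If $(T,M)$ is achievable, then the messages of some $(T,M)$-protocol, run on a random instance, generate a progress process with
\begin{equation}\label{eq:exp}
\sum_c\Delta_c\,\EE\exp\Big(-\frac{12\,n_c}{\sqrt{\pi\kappa}}\Big)\le40\eps .
\end{equation}
By Jensen's inequality it follows that
\begin{equation}\label{eq:jensen}
\sum_c\frac{\Delta_c}{\Delta'}\,\EE n_c\ge\frac{\sqrt{\pi\kappa}}{12}\ln\frac{\Delta'}{40\eps}.
\end{equation}
The instance has exact gradients if $p=1$, and identical local functions if $\pi=1$.
\end{lemma}

\subsection{Complexity Analysis}

The next lemma is the source of the trade-off.
A sample advances the frontier only if it is drawn by an agent at the frontier.
After each advance, a large group of such agents has to be rebuilt by messages.

\begin{lemma}\label{lem:count}
Consider one chain with $\pi=1$. For every adaptive schedule of at most $M$ messages in $T$ rounds and every $\vartheta>0$, the final progress satisfies
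\[
\EE\max_in_{i,c}\le\vartheta pT+4pT+\frac{4(M+m)}{\vartheta}.
\]
\end{lemma}

For the terms that depend on $G$, we need large sets that are far apart.

\begin{lemma}\label{lem:moat}
There are an integer $1\le k\le m/2$, a set $\cC$ of agents and radii $\varrho_c\ge1$ with the following properties.
The sets $U_c=\{v:\dist(v,c)<\varrho_c/2\}$ are disjoint and have at most $k$ elements each.
Each set $I_c=\{v:\dist(v,c)\le\varrho_c/4\}$ has at least $k/64$ elements.
The sum $Y=\sum_c\varrho_c$ satisfies $m\Lambda/(2\sqrt k)\le Y\le2m$.
\end{lemma}

\begin{lemma}\label{lem:far}
There are $\pi>0$, an integer $1\le r\le D$, and two sets of at least $\pi m$ agents at distance at least $r$, such that $r\sqrt\pi\ge c_0\bD/\ln^{3/2}(2m)$.
\end{lemma}

\begin{theorem}\label{thm:lower}
On every connected graph, every achievable pair $(T,M)$ satisfies
\[
T\ge c_0\Big(D+\frac{\bD\sqrt\kappa\,\ell}{\ln^{3/2}(2m)}+\frac Qm\Big),\qquad
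M\ge c_0\big(m+\Lambda\sqrt{m\kappa}\,\ell\big),\qquad
TM\ge c_0\sqrt\kappa\,Q .
\]
\end{theorem}

\begin{proof}
In Steps 1 and 2 we take $p=1$ and $\Delta'=\Delta$. Note that $40\eps\le\Delta/4$ and $\ln(\Delta/(40\eps))\ge\ell/4$.

\emph{Step 1: messages.}
Give each agent its own chain of weight $\Delta/m$, all of whose links it holds alone.
At least $m-1-M$ agents neither send a message nor produce the output, and their chains have $n_c=0$.
Eq.~\eqref{eq:exp} gives $m-1-M\le m/4$, so $M\ge m/4$.

Next take the sets of Lemma~\ref{lem:moat}, with $\pi=k/(64m)$ and $\Delta_c=\Delta\varrho_c/Y$.
The odd links of chain $c$ are held by $I_c$ and the even links by $[m]\setminus U_c$.
Let $M_c$ be the number of messages sent by agents of $U_c$.
For even $j\le n_c$, the first agent to reach progress $j$ lies outside $U_c$.
Before that, progress $j-1$ travelled to it from $I_c$.
This took at least $\varrho_c/4$ messages whose senders lie in $U_c$ and have progress exactly $j-1$.
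Hence $M_c\ge\varrho_c(n_c-1)/8$.
The sets $U_c$ are disjoint, so $\sum_c\varrho_cn_c\le Y+8M\le16M$. By Eq.~\eqref{eq:jensen},
\[
16M\ge\frac{Y}{96}\sqrt{\frac{k\kappa}{m}}\cdot\frac\ell4\ge\frac{\Lambda\sqrt{m\kappa}\,\ell}{768}.
\]

\emph{Step 2: rounds.}
Give a private chain of weight $\Delta/2$ to each of two agents at distance $D$.
If $T<D/2$, one of these chains has $n_c=0$ in every execution, which contradicts Eq.~\eqref{eq:exp}. So $T\ge D/2$.

Next let the links of a single chain alternate between the two sets of Lemma~\ref{lem:far}.
Consecutive progress values first appear at least $r$ rounds apart, so $rn_c\le r+T\le3T$.
Eq.~\eqref{eq:jensen} gives $3T\ge r\sqrt{\pi\kappa}\,\ell/48$.

\emph{Step 3: noise.}
Assume $\bsig>0$. Take one chain with $\pi=1$, $\Delta'=160\eps$ and $p=\min\{1,C_2\sqrt\kappa/Q\}$, where $C_2=16000$.
Eq.~\eqref{eq:jensen} gives $\EE n_c\ge\sqrt\kappa/9$.
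Progress is at most the number of successful coins, so $pmT\ge\sqrt\kappa/9$ and $T\ge Q/(9C_2m)$.

Let $S=Q/T$, so that $pT\le C_2\sqrt\kappa/S$.
If $S<144C_2$, then Step 1 already gives $M\ge c_0S\sqrt\kappa$.
Otherwise apply Lemma~\ref{lem:count} with $\vartheta=S/(36C_2)$.
Its first two terms are at most $\sqrt\kappa/36$ each, and therefore
\begin{equation}\label{eq:product}
M+m\ge\frac{\vartheta\sqrt\kappa}{72}=\frac{\sqrt\kappa\,Q}{2592\,C_2T}.
\end{equation}
Since $m\le4M$, the proof is complete.
\end{proof}

Let $M^*(T)$ be the least $M$ for which $(T,M)$ is achievable.

\begin{corollary}\label{cor:region}
On every connected graph the following hold.
\begin{enumerate}
\item The least feasible number of rounds is $\tilde\Theta(D+\bD\sqrt\kappa+Q/m)$.
For all $T$ above a threshold of this order,
\[
M^*(T)=\tilde\Theta\big(m+\Lambda\sqrt{m\kappa}+\sqrt\kappa\,Q/T\big).
\]
\item For each $\alpha>0$ there is a constant $C_\alpha$ with the following property. If
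\[
T\ge C_\alpha\big(m^\alpha(D+\bD\sqrt\kappa)\ell+Q/m\big)\quad\text{and}\quad
\sqrt\kappa\,Q/T\ge m^\alpha(m+\Lambda\sqrt{m\kappa})\ell,
\]
then $c_0\sqrt\kappa\,Q\le T\,M^*(T)\le C_\alpha\sqrt\kappa\,Q$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:lower} with Corollary~\ref{cor:upper}.
For the first claim take $\beta=2$. For the second take $\beta=\lceil m^{\alpha/2}\rceil$, so that $K\le2+2/\alpha$ and $\beta^2\le4m^\alpha$.
\end{proof}

\begin{remark}
The proof of Eq.~\eqref{eq:product} uses identical local functions and no property of $G$.
Thus, even with identical data on a complete graph, local steps and event-triggered messages cannot avoid it once the speedup exceeds a universal constant.
\end{remark}

As in \cite{ye}, our gradient differences use independent samples at the two points.
The trade-off disappears when a smooth sample loss can be evaluated at both.

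\begin{corollary}\label{cor:reuse}
Suppose in addition that $g_i(x,\xi)=\nabla f_i(x,\xi)$, that every $f_i(\cdot,\xi)$ is convex and $L$-smooth, and that a call may reuse an earlier sample of the same agent.
Then the first two inequalities of Theorem~\ref{thm:lower} remain necessary, and the first two inequalities of Corollary~\ref{cor:upper}, with $\beta=2$, are sufficient.
\end{corollary}

\begin{proof}
Replace $\Diff$ by $\frac1b\sum_k(\nabla f_{v_k}(y,\xi_k)-\nabla f_{v_k}(q,\xi_k))$ with independent $\xi_k$.
Its variance is at most $\cG(y,q)/b$, where now $\cG(y,q)=\frac1m\sum_i\EE\norm{\nabla f_i(y,\xi)-\nabla f_i(q,\xi)}^2$.
The convergence proof uses $\cG$ only through Eq.~\eqref{eq:G}, which still holds.
Every $b$ used is at most $m$, so the largest multiplicity of a drawn agent has mean at most $(b+b^2/m)^{1/2}\le\sqrt{2b}$.
By Lemmas~\ref{lem:root}--\ref{lem:shallow}, this estimator costs $\cO(\Lambda\sqrt{mb})$ messages and $\cO(\bD\sqrt b)$ rounds in expectation.
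Thus in Theorem~\ref{thm:upper} the term $K^2S\sqrt\kappa$ vanishes and $K^4Q/S$ becomes $\cO(K^2Q/m)$.
Conditioning the seed as before proves sufficiency.

Steps 1 and 2 of Theorem~\ref{thm:lower} use exact gradients, so they still apply.
For the term $Q/m$, take $d=1$ and $f_i(x,\xi)=\frac\mu2(x-\xi)^2$ with $\xi\sim\mathcal N(\pm4\sqrt{\eps/\mu},\bsig^2/\mu^2)$.
An output of the wrong sign has error at least $8\eps$, so the protocol finds the sign with probability at least $7/8$.
The Kullback--Leibler divergence for $mT$ samples is $32mT/Q$, and Pinsker's inequality gives $T\ge c_0Q/m$.
\end{proof}

\section{Conclusion}

Up to logarithms, the topology sets one threshold for time and one for messages, and both are determined by graph distances.
Above them, the only constraint is $TM\gtrsim\sqrt\kappa\,\bsig^2/(\mu\eps)$.
Nested snap-shots attain every point of this region.
Our results concern a known static graph and guarantees that are independent of the dimension.
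They do not identify the exact logarithmic factors near the two thresholds.

\appendix

\section{Useful Lemmas}

In this appendix $h=\lfloor m/2\rfloor$.

\begin{lemma}\label{lem:root}
For all $v$, $\dist(v,o)\le2r_h(v)$. Moreover, $\frac1m\sum_v\dist(v,o)^2\le8\bD^2$ and $D\le6\sqrt m\,\bD$.
For uniform agents $v_1,\dots,v_b$, we have $\EE\max_k\dist(v_k,o)\le3\bD\sqrt b$.
\end{lemma}

\begin{proof}
The $h+1$ agents nearest to $v$ and the $h+1$ agents nearest to $o$ have a common member.
Thus $\dist(v,o)\le r_h(v)+r_h(o)\le2r_h(v)$.
At least $m/2$ agents are at distance at least $r_h(v)$ from $v$, so $r_h(v)^2\le\frac2m\sum_u\dist(u,v)^2$. This gives the second claim.
For the last two, use $D\le2\max_v\dist(v,o)$ and bound each maximum by the square root of the sum of squares.
\end{proof}

\begin{lemma}\label{lem:steiner}
The root and $b$ independent uniform agents lie in a connected subgraph with at most $4\Lambda\sqrt{mb}$ edges in expectation.
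\end{lemma}

\begin{proof}
Join $v_k$ to the nearest of $o,v_1,\dots,v_{k-1}$ by a shortest path.
Rank all agents from $0$ to $m-1$ by distance from $v_k$, breaking ties in a fixed way.
Let $X$ be the least rank among $v_1,\dots,v_{k-1}$, with $X=m$ if $k=1$.
Then $X$ is independent of $v_k$, and $\EE X\le m/k$.
By Lemma~\ref{lem:root}, the path has length at most $2r_{\min\{X,h\}}(v_k)$.
Its mean is at most $2\Lambda\EE\sqrt X\le2\Lambda\sqrt{m/k}$. Sum over $k\le b$.
\end{proof}

The next lemma is a simple form of the construction in \cite{khuller}.

\begin{lemma}\label{lem:shallow}
Suppose that a connected subgraph with $E$ edges contains $o$ and a set of terminals, each at distance at most $r$ from $o$ in $G$.
Then some tree rooted at $o$ contains the terminals, has at most $3E$ edges, and has depth at most $2r$.
\end{lemma}

\begin{proof}
Assume $r>0$. Follow a walk of length at most $2E$ from $o$ through all terminals.
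Mark its start, and mark a terminal whenever it is met more than $r$ steps after the previous mark.
There are at most $2E/r$ marks besides the start. Joining them to $o$ by shortest paths adds at most $2E$ edges.
Every terminal is now within $2r$ of $o$ in the enlarged subgraph. Take a shortest-path tree and prune it to the terminals.
\end{proof}

\begin{lemma}[Bourgain \cite{bourgain}; see also \cite{llr}]\label{lem:bourgain}
Every metric space on $m\ge2$ points has a random nonempty subset $X$ such that
$\EE|\dist(u,X)-\dist(v,X)|\ge c_0\dist(u,v)/\ln(2m)$ for all $u,v$.
\end{lemma}

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:est}}

The claims for $\Full$ follow from independence and from communication along a breadth-first tree. We turn to $\Diff$.

\emph{Variance.}
Agent $i$ belongs to exactly $n_i$ teams, all of size $n_i$. So $bn_iw_i$ is binomial with parameters $b$ and $n_i/m$, and
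\[
\EE w_i=\frac1m,\qquad\EE w_i^2\le\frac1{m^2}+\frac1{mbn_i}\le\frac{2}{m\min\{m,bn_i\}}.
\]
In particular $\Diff$ is unbiased.
With exact gradients, it is the mean of $b$ independent team averages.
By Jensen's inequality each has second moment at most $\cG(y,q)$, so they contribute at most $\cG(y,q)/b$ to the variance.
Given the draws, the oracle errors are centered and independent.
Since $\EE w_i^2/B_i\le2/(mA)$, the two points together contribute at most $4\bsig^2/A$.

\emph{Messages.}
Within one shell, the distances between cyclically consecutive agents sum to at most $2m$.
Join consecutive members of each drawn team by shortest paths.
Each gap of a shell is used by at most $\lceil S/b\rceil-1\le S/b$ of the $m$ possible teams.
So one uniform team needs at most $2KS/b$ edges in expectation.
With Lemma~\ref{lem:steiner}, the root and all participants lie in a connected subgraph with at most $4\Lambda\sqrt{mb}+2KS$ edges in expectation.
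All participants are within $r=\beta\max_k\dist(v_k,o)$ of the root.
Send $(y,q)$ down the tree of Lemma~\ref{lem:shallow}, and send partial sums back up.
This takes two messages per edge. Every agent can compute the tree and the weights from the seed.

\emph{Rounds.}
The estimator takes at most $4r+2\max_{i:w_i>0}B_i$ rounds, and $\EE r\le3\beta\bD\sqrt b$ by Lemma~\ref{lem:root}.
Since $\min\{m,bn_i\}\ge\min\{S,bm_i\}$, we have $B_i\le1+A/S+A/(bm_i)$.
A shell of size $m'$ takes part with probability at most $bm'/m$.
Summing over shells gives $\EE\max_{i:w_i>0}B_i\le1+A/S+KA/m$, and $S\le m$.

\emph{Calls.}
Agent $i$ takes part with probability at most $\min\{m,bn_i\}/m$.
The expected number of calls is therefore at most $2(b\lceil S/b\rceil+A)$. \qed

\subsection{Proof of Lemma~\ref{lem:err}}

Since $y_t-x_t=\tau(z_t-\hat z)$, we have $\norm{y_t-x_t}^2\le\tau^2Z_t$.
Convexity and smoothness of each $f_i$, together with $L\tau^2=\mu/256$, give
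\begin{equation}\label{eq:G}
\cG(x_t,q_t^j)\le2L\cB_t^j,\qquad
\cG(y_t,q_t^j)\le2\cG(y_t,x_t)+2\cG(x_t,q_t^j)\le\frac{L\mu}{128}Z_t+4L\cB_t^j .
\end{equation}
By induction, all iterates have finite second moments. There are three cases for level $j$.
\begin{itemize}
\item If $\zeta_t<j$, then $\delta^j$ and $z^j$ do not change.
\item If $\zeta_t>j$, then levels $j$ and $j+1$ receive the same triple, so $\delta_{t+1}^j=0$.
\item If $\zeta_t=j$, then $z_{t+1}^j=z_t$, and $\delta_{t+1}^j$ is the error of the estimator just called.
This error is centered given everything computed before the call, including $z_t$.
\end{itemize}
As $\zeta_t$ is independent of the past,
$\EE\langle\delta_{t+1}^j,z_{t+1}^j-x^*\rangle=(1-p_j)\EE\langle\delta_t^j,z_t^j-x^*\rangle$.
At $t=0$ this expectation vanishes, which proves the first claim.

For $j<J$, Lemma~\ref{lem:est} and $\beta^{-2j-1}=p_jp_{j+1}$ give
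\[
\EE\|\delta_{t+1}^j\|^2\le(1-p_j)\EE\|\delta_t^j\|^2+p_j^2\big(p_{j+1}\EE\,\cG(y_t,q_t^{j+1})+\upsilon_t\big).
\]
For $j=J$ the same holds without the $\cG$ term.
Divide by $p_j^2$ and sum over $j$. Then use Eq.~\eqref{eq:G}, $\sum_{j\ge1}p_j\le1$ and $p_j\le2a_j$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

We drop the index $t$ and put $e=g-\nabla f(x)$. The point $z$ minimizes
\[
w\mapsto\tau\ip{g,w}+\frac{\tau\mu}2\norm{w-x}^2+\frac{(1-\tau)\mu}2\sum_ja_j\|w-z^j\|^2,
\]
a quadratic with Hessian $\mu I$. Comparing its values at $z$ and $x^*$ gives
\[
\tau\ip{g,z-x^*}+\frac\mu2\norm{z-x^*}^2\le\frac{\tau\mu}2\norm{x-x^*}^2+\frac{(1-\tau)\mu}2\Big(\sum_ja_j\|z^j-x^*\|^2-Z\Big).
\]
Since $y-x=\tau(z-x)+(1-\tau)\sum_ja_j(q^j-x)$, smoothness gives
\[
f(y)\le\tau\big(f(x)+\ip{\nabla f(x),z-x}\big)+(1-\tau)\sum_ja_j\big(f(q^j)-\cB^j\big)+\frac{L\tau^2}2Z .
\]
Strong convexity gives $f(x)+\ip{\nabla f(x),z-x}\le f^*-\frac\mu2\norm{x-x^*}^2+\ip{g-e,z-x^*}$.
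Combining the three inequalities, with $\tau\le1/16$ and $L\tau^2=\mu/256$,
\begin{equation}\label{eq:path}
V(y,z)\le(1-\tau)\sum_ja_jV^j-\frac{15}{16}\cB-\frac{7\mu}{16}Z-\tau\ip{e,z-x^*}.
\end{equation}

Now $e=\delta'+\sum_j\delta^j$, where $\delta'$ is the error of $\Diff_{0,t}(x,q^0)$.
By Lemma~\ref{lem:err}, Young's inequality and $a_j\ge p_j/2$,
\[
-\tau\EE\langle\delta^j,z-x^*\rangle=-\tau\EE\langle\delta^j,z-z^j\rangle
\le\frac{\mu a_j}8\EE\|z-z^j\|^2+\frac{\EE\|\delta^j\|^2}{64Lp_j}.
\]
The same bound, with $j=0$, holds for $\delta'$, because $\delta'$ is centered given $z^0$.
By Lemma~\ref{lem:est}, Eq.~\eqref{eq:G}, $\beta\ge2$ and $a_0\ge1/2$, we have $\EE\norm{\delta'}^2\le2L\,\EE\cB+\upsilon_t$. Therefore
\[
-\tau\EE\ip{e,z-x^*}\le\EE\Big[\frac\mu4Z+\frac{\cB}{32}+\frac{\cR}{64L}\Big]+\frac{\upsilon_t}{64L}.
\]
Substituting this into Eq.~\eqref{eq:path} proves the lemma. \qed

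\subsection{Proof of Lemma~\ref{lem:lyap}}

Since $p_j\ge\kappa^{-1/2}\ge32\rho$, we have $1\le\omega_j\le2$.
Let $\Omega=\sum_j\omega_jp_j=P+\rho\sum_j\omega_j$.
Then $1\le\Omega\le P+\tau\le3$ and $(1-\tau)\Omega\le P$. Hence
\[
\omega_j(1-p_j)+(1-\tau)\Omega a_j\le\omega_j(1-p_j)+p_j=(1-\rho)\omega_j .
\]
The refresh rule gives $\EE V_{t+1}^j=(1-p_j)\EE V_t^j+p_j\EE V(y_t,z_t)$. By Lemma~\ref{lem:step},
\[
\EE\sum_j\omega_jV_{t+1}^j\le\EE\Big[(1-\rho)\sum_j\omega_jV_t^j-\frac78\cB_t-\frac{3\mu}{16}Z_t+\frac{3\cR_t}{64L}\Big]+\frac{3\upsilon_t}{64L}.
\]
Add $1/(16L)$ times the inequality of Lemma~\ref{lem:err}.
The coefficients of $\cB_t$ and $Z_t$ stay negative, and the noise terms sum to at most $H\upsilon_t/(8L)$.
The remaining error terms equal $(\cU_t-\cR_t/4)/(16L)$.
This is at most $(1-\rho)\cU_t/(16L)$, because $\cR_t\ge p_J\cU_t\ge4\rho\,\cU_t$. \qed

\section{Proofs for Section~\ref{sec:lower}}

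\subsection{Proof of Lemma~\ref{lem:chain}}

\emph{The functions.}
Let $\nu=6/\sqrt{\pi\kappa}$ and $\theta=e^{-\nu}$. Choose a length $F\ge2$ with $\theta^{2F}\le4\eps/\Delta$.
Define $\alpha_c>0$ by $2\mu\alpha_c^2=(1-\theta)\Delta_c$. For $1\le j\le F$ put
\[
w^*_{c,j}=\alpha_c\theta^{j-1},\qquad t_{c,j}=2\mu\sum_{k=j}^Fw^*_{c,k},\qquad
h_{c,j}=w^*_{c,j-1}-w^*_{c,j}\quad(j\ge2).
\]
The links are functions of $w\in\RR^{\cC\times[F]}$. They are $\phi_{c,1}(w)=-t_{c,1}w_{c,1}$ and, for $2\le j\le F$,
\[
\phi_{c,j}(w)=t_{c,j}\int_0^{w_{c,j-1}-w_{c,j}}\min\Big\{1,\Big(\frac{2y}{h_{c,j}}-1\Big)_+\Big\}\,dy .
\]
Links with $j>F$ are zero.
Every link is convex, is $\sqrt2\,t_{c,1}$-Lipschitz, and vanishes at $0$.
For $j\ge2$ it is nonnegative, and its second derivative in the variable $w_{c,j-1}-w_{c,j}$ is at most
\[
\frac{2t_{c,j}}{h_{c,j}}\le\frac{4\mu\theta}{(1-\theta)^2}\le\frac{4\mu}{\nu^2}=\frac{\pi L}9 .
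\]
Let $\eta$ be one quarter of the smallest of all $h_{c,j}$ and $w^*_{c,j}$.
A link with $j\ge2$ vanishes, together with its gradient, when $|w_{c,j-1}|\le\eta$ and $|w_{c,j}|\le\eta$.

Let $U$ be a uniformly random matrix with orthonormal columns $u_{c,j}\in\RR^d$.
Let $\chi:\RR^d\to[0,1]$ be radial with a fixed smooth profile, equal to $1$ for $\norm x\le1$ and to $0$ for $\norm x\ge2$, and with $\norm{\nabla\chi}\le2$. Define
\[
\psi_{c,j}(x)=\chi(x/R)\,\phi_{c,j}(U^\top x),\qquad
f_i(x)=\mu\norm x^2+\sum_{(c,j):\,i\in O_{c,j}}\frac{m}{|O_{c,j}|}\,\psi_{c,j}(x).
\]
The weights are at most $1/\pi$, and the Laplacian of a path has norm at most $4$.
So without the cutoff, the sum is convex and $(4L/9)$-smooth.
It is also Lipschitz and vanishes at $0$, so the terms of the Hessian that contain derivatives of $\chi$ tend to zero as $R\to\infty$, uniformly in $x$, $d$ and $U$.
Fix $R>\norm{w^*}$, independent of $d$, so that these terms have norm at most $\mu$.
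Then $f_i$ has a Lipschitz gradient, and almost everywhere $\mu I\preceq\nabla^2f_i\preceq(3\mu+4L/9)I\preceq LI$.

The average is $f=\mu\norm x^2+\sum_{c,j}\psi_{c,j}$.
Since $2\mu w^*_{c,j}-t_{c,j}+t_{c,j+1}=0$, with $t_{c,F+1}=0$, its minimizer is $x^*=Uw^*$.
Also $f(0)-f^*\le\sum_ct_{c,1}\alpha_c\le\Delta'$. So Assumption~\ref{ass:f} holds.

\emph{The oracle.}
If $p=1$, the oracle is exact. Otherwise there is one chain and $f_i=f$, and we drop the index $c$.
Let $k(x)=1+\max\{j:|\ip{u_j,x}|>\eta\}$, with $\max\emptyset=0$.
For $\xi\sim\mathrm{Bernoulli}(p)$ define
\[
g_i(x,\xi)=\nabla f(x)+(\xi/p-1)\nabla\psi_{k(x)}(x).
\]
This is unbiased. The product rule gives $\norm{\nabla\psi_j}\le5\sqrt2\,t_1$.
Moreover $t_1^2\le2\mu\Delta'/(1-\theta)$, and $1/(1-\theta)\le1+1/\nu\le\sqrt\kappa$.
The variance is thus at most $100\mu\Delta'\sqrt\kappa/p\le\bsig^2$.
We may assume that every agent calls the oracle in every round. The samples $\xi$ are the coins of the progress process.

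\emph{Agents cannot outrun their progress.}
Call a query or output $x$ of agent $i$ \emph{tame} if $\norm x>2R$, or if $|\ip{u_{c,j},x}|\le\eta$ for all $c$ and all $j>n_{i,c}$.
Here $n_{i,c}$ is the progress when $x$ is formed.
The \emph{truncated answer} to a query is the oracle formula with $u_{c,j}$ replaced by $0$ for all $j$ above the agent's progress just after the call.

For a tame query, the true and truncated answers coincide.
If $\norm x>2R$, both are $2\mu x$.
Otherwise fix a chain and let $n$ be the progress before the call.
Links $j\le n$ use only retained columns, and links $j\ge n+2$ vanish in both answers.
When $p<1$, the index $k(x)\le n+1$ is the same in both.
Link $n+1$ uses only retained columns if the progress increases.
If the progress does not increase, then either the agent does not hold this link, or $\xi=0$.
In the latter case the link is subtracted if $k(x)=n+1$, and it vanishes if $k(x)\le n$.

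Take a $(T,M)$-protocol of accuracy $\eps$ in dimension $d$. Fix its seed and all coins.
A \emph{pattern} lists the round, sender and receiver of each message, so there are at most $2^{m^2T}$ patterns.
A pattern determines all progress values.
For each pattern, consider the simulated run in which the oracle gives truncated answers and messages are sent exactly as listed.
A listed message is blank if the sender's rule prescribes none, and rules are extended arbitrarily to impossible histories.
By induction, the view of agent $i$ in this run depends on $U$ only through the columns $u_{c,j}$ with $j\le n_{i,c}$.
Given these columns, any other column is uniform on the unit sphere of a subspace of dimension at least $d-F|\cC|$.
By Chebyshev's inequality, a given query or output fails to be tame with probability at most
\[
\frac{4R^2F|\cC|}{\eta^2(d-F|\cC|)}.
\]
Take a union bound over all patterns, queries and outputs.
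For $d$ large enough, with probability at least $1-4\eps/\Delta$, all points in all simulated runs are tame.
On this event, induction over the rounds shows that the real run equals the simulated run for its own pattern.
So the real output $\hat x$ is tame.
The union over patterns accounts for information carried by the timing or absence of messages.

\emph{The error.}
If $\hat x$ is tame and $\norm{\hat x}\le2R$, then $|\ip{u_{c,j},\hat x-x^*}|\ge w^*_{c,j}/2$ for $n_c<j\le F$.
If $\norm{\hat x}>2R$, then $\norm{\hat x-x^*}\ge\norm{w^*}$. In both cases,
\[
f(\hat x)-f^*\ge\frac\mu8\sum_c\sum_{n_c<j\le F}(w^*_{c,j})^2\ge\frac1{32}\sum_c\Delta_c\big(\theta^{2n_c}-\theta^{2F}\big).
\]
Taking expectations, also over $U$, gives $\sum_c\Delta_c\EE\theta^{2n_c}\le32\eps+4\eps+4\eps$. This is Eq.~\eqref{eq:exp}. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Drop the index $c$. Let $n^*=\max_in_i$, $X=\sum_i2^{n_i-n^*}$ and $\Phi=\ln(1+X/\vartheta)$.
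Initially $\Phi\le m/\vartheta$, and always $\Phi\ge0$.
The maximum $n^*$ can change only in phase 1, and then by one.
Call such an advance \emph{small} if $X\le\vartheta$ at the start of the round, and \emph{large} otherwise.

At most $X$ agents have progress $n^*$. So each round has a small advance with probability at most $p\vartheta$.

A message leaves $n^*$ unchanged and raises $X$ by at most one, so it raises $\Phi$ by at most $1/\vartheta$.
For phase 1, let $\tilde X\ge X$ be the sum formed with the new progress values and the old maximum.
Its conditional mean is $(1+p)X$. By concavity, the conditional mean of $\ln(1+\tilde X/\vartheta)$ is at most $\Phi+p$.
The new value of $X$ is $\tilde X/2$ if there is an advance, and $\tilde X$ otherwise.
In a large advance $\tilde X>\vartheta$, so the halving lowers the potential by at least $\ln(4/3)>1/4$. Summing over the rounds,
\[
0\le\frac m\vartheta+pT+\frac M\vartheta-\frac14\,\EE[\text{number of large advances}].
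\]
Adding the bounds for the two kinds of advance proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:moat}}

Let $k$ attain the maximum that defines $\Lambda$, and let $k'=\lfloor k/64\rfloor$.
Then $\bar r_{k'}\le\Lambda\sqrt{k'}\le\bar r_k/8$.
Call $v$ \emph{good} if $r_{k'}(v)\le r_k(v)/4$.
The other agents contribute at most $4m\bar r_{k'}\le m\bar r_k/2$ to $\sum_vr_k(v)$.
So the good agents contribute at least $m\Lambda\sqrt k/2$.

Repeatedly select a remaining good agent $c$ with the largest value $\varrho_c:=r_k(c)$, and discard all agents at distance less than $\varrho_c$ from it.
Each selection discards at most $k$ good agents, none with a larger value. Hence $kY\ge m\Lambda\sqrt k/2$.
Two selected agents are at distance at least the larger of their radii, so the sets $U_c$ are disjoint.
By the definition of $r_k$ we have $|U_c|\le k$, and goodness gives $|I_c|\ge k'+1>k/64$.
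Finally, a shortest path of length $\varrho_c$ from $c$ shows that $|U_c|\ge\varrho_c/2$. Thus $Y\le2m$. \qed

\subsection{Proof of Lemma~\ref{lem:far}}

By Lemma~\ref{lem:bourgain} and Jensen's inequality, some integer-valued $1$-Lipschitz function $\varphi$ on $[m]$ satisfies
\[
\frac1{m^2}\sum_{u,v}(\varphi(u)-\varphi(v))^2\ge\frac{c_0\bD^2}{\ln^2(2m)}.
\]
Subtract a median value of $\varphi$, and let $\pi_r$ be the fraction of agents with $|\varphi|\ge r$.
The left side is at most
\[
\frac2m\sum_v\varphi(v)^2=2\sum_{r=1}^D(2r-1)\pi_r\le4(1+\ln D)\max_{1\le r\le D}r^2\pi_r .
\]
Choose a maximizing $r$ and put $\pi=\pi_r/2$. Then $r^2\pi\ge c_0\bD^2/\ln^3(2m)$.
After changing the sign of $\varphi$ if necessary, both $\{\varphi\ge r\}$ and $\{\varphi\le0\}$ contain at least $\pi m$ agents.
These two sets are at distance at least $r$. \qed

\end{document}
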